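# REUSE THE LOSER: ORDERING REFRESH AND CERTIFICATE COST

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Suppose a service must certify $\mathbb EQ>p$, where $Q$ is the verifier-success probability under a random evidence ordering. Binomial certificates are exact when every verifier bit has its own ordering, and they generally lose their level when orderings are reused. We ask how rarely the ordering can be refreshed if the certificate is left unchanged. Our design races each ordering against a simulated homogeneous control and keeps it until it wins. Under every null ordering law, the entire success-count path is then stochastically dominated by an iid Bernoulli path. One-sided binomial, group-sequential, and mixture tests therefore need no clustering correction. At a homogeneous alternative $q$, the race opens $N(q-p)/(1-p)+O(1)$ orderings on average in $N$ calls, and no design with this guarantee can average fewer than $N(q-p)/(1-p)$. Near the detection boundary, order $\sqrt N$ orderings replace $N$. We then allow arbitrary certificates and charge for both calls and orderings. For alternatives supported on $[q,1]$, we determine the minimax cost up to an explicit additive constant. Finally, depth caps control the loss of power under heterogeneity without affecting validity.

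## 1 INTRODUCTION

A new ordering and a new output have different prices. The first requires a new context to be processed, while the second can reuse a cached one. Outputs that share an ordering are dependent, however. If $Q\in\{0,1\}$, then $N$ bits collected at depth $n$ contain only $N/n$ independent observations.

*Certify the Event* (Anonymous, 2027) accordingly uses two protocols. Its direct gate draws a fresh ordering for each bit and applies a Bernoulli test. Its audits draw many bits per ordering and treat the ordering as a cluster. We ask whether the sampling rule alone can absorb the dependence. **Can orderings be reused while every bit is passed to the unchanged Bernoulli certificate, and how few orderings does this require?**

The paper gives three answers. First, reuse is safe if an ordering is retained while it is behind and released when it gets ahead. The guarantee holds at every sample size and for every ordering law. Second, the smallest possible refresh rate at a homogeneous alternative $q$ is exactly $(q-p)/(1-p)$, and one rule attains it for all $q$. At the source paper's values $p=.8$ and $q=.805$, this is one ordering per forty bits, with no loss of power. Third, a related rule is minimax, up to an additive constant, among all valid procedures when orderings carry a price.

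All results are mathematical statements about the sampling model. No language-model speedup is measured.

## 2 TARGET, SAMPLING DESIGNS, AND MATCHED COMPARISONS

We use the bits-only model of Anonymous (2027, Appendix I). Ordering probabilities $Q_1,Q_2,\ldots$ are iid from an unknown law $P$ on $[0,1]$ with mean $m$. Given $Q_j$, calls to ordering $j$ return independent $\mathrm{Ber}(Q_j)$ bits. The null is $m\le p$, for a fixed $p\in(0,1)$.

A *design* assigns each call to a fresh or previously opened ordering, using past observations and private randomness. Let $X_1,X_2,\ldots$ be the bits in order of collection. Put $S_N=X_1+\cdots+X_N$, and let $K_N$ count the orderings used by the first $N$ calls. We write $\mathbb E_P$ for expectation under $P$, and $\mathbb E_q$ when $Q\equiv q$. In the latter case the stream is iid $\mathrm{Ber}(q)$ under every design. Let $d(q,r)=\mathrm{KL}(\mathrm{Ber}(q)\|\mathrm{Ber}(r))$.

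For binary words of equal length, write $w\preceq w'$ if each partial sum of $w$ is at most the corresponding partial sum of $w'$. A function of words is *increasing* if it preserves this order. Call a design **safe** if

$$\mathbb E_P\,h(X_1,\ldots,X_N)\le \mathbb E_p\,h(X_1,\ldots,X_N)\tag{1}$$

for every null law, every $N$, and every increasing $h$. Taking indicators and letting $N\to\infty$ gives, for every boundary $(k_n)$,

$$\mathbb P_P\{\exists n:S_n\ge k_n\}\le\mathbb P_p\{\exists n:S_n\ge k_n\}.\tag{2}$$

Equation (2) covers exact binomial tests, their group-sequential versions, and the source paper's mixture e-process. The boundary need not be known to the design. Under a homogeneous alternative, each test retains exactly its usual power and stopping law. If $Q\ge q$ almost surely, its power is at least its iid power at $q$.

Table 1 compares ways of handling repeated observations.

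**Table 1: Positioning by where the dependence is handled.**

| Approach | Depth is determined by | Treatment of dependence |
|---|---|---|
| Direct gate (Anonymous, 2027) | Fixed at one | Avoided |
| Korn & Graubard (1998) | Survey design | Estimated effective sample size |
| Lindon (2026) | Given clusters | Cluster-level scores |
| Cost-aware depth (arXiv:2612.17256) | Completed tasks | Between- and within-task variance |
| This work | The current ordering's own bits | Absorbed by the design |

The closest cost analysis is arXiv:2612.17256. It shows that the classical square-root allocation (Cochran, 1977) also maximizes local evidence growth per unit cost. Theorem 4 below is nonlocal and finite-sample, and its lower bound covers all adaptive designs.

Outcome-dependent switching goes back at least to Robbins (1952). Berry et al. (1997) and Lee & Valiant (2021) abandon coins that fall behind, to maximize reward and to estimate a mixture weight, respectively. Our rules run in the opposite direction. Shin et al. (2019) use monotonicity to determine the sign of the bias of adaptively collected means, whereas (1) compares whole path distributions.

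Our tools are the FKG inequality (Fortuin et al., 1971), Wald–Ville arguments (Ville, 1939; Wald, 1945), and contamination in the style of Bahadur & Savage (1956). The exchange identity (3) is an elementary relative of queue interchangeability (Weber, 1979; O'Connell & Yor, 2002). The contributions are the domination theorems and the matching optimality bounds.

## 3 SAFE REUSE OF ORDERINGS

### 3.1 Racing a homogeneous control

Each time the current ordering fails, simulate a $\mathrm{Ber}(p)$ control until the control also fails. Its successes form a debt $D_i$ with

$$\mathbb P(D_i=k)=(1-p)p^k,\qquad k\ge0.$$

After $s$ successes and $f$ failures, the ordering has *lead*

$$W=s-(D_1+\cdots+D_f).$$

The **race design** releases the ordering when its lead first reaches one, and then starts a new race with a fresh ordering. Control bits cost no verifier calls and do not enter the certificate.

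We also permit *predictable caps*. Before opening an ordering, the design may choose a maximum depth in $\{1,2,\ldots,\infty\}$ from the history so far. Cap one gives fresh draws.

**Theorem 1 (Pathwise binomial domination).** *For every $p\in(0,1)$, the race design with any predictable caps is safe.*

The usual supermartingale proof does not apply. Take a null law on $\{0,r\}$ with $r>p$. If a retained ordering has produced a success, its next bit succeeds with conditional probability $r$. Safety therefore depends on compensation between different histories.

The proof exchanges the ordering with its control. This converts every winning history into a history of a $\mathrm{Ber}(p)$ coin, with a weight linear in $Q$. The remaining terms come from races that are never won, and FKG orders them. Appendix A gives the argument.

### 3.2 A deterministic rule

The **fraction design** releases an ordering as soon as its own observed success fraction exceeds $p$. It uses no auxiliary randomness and also protects every target above $p$.

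**Theorem 2 (Simultaneous protection of higher targets).** *Under the fraction design with any predictable caps,*

$$\mathbb E_Ph(X_1,\ldots,X_N)\le\mathbb E_\theta h(X_1,\ldots,X_N)$$

*for every law $P$, every $\theta\in[\max\{m,p\},1)$, and every increasing $h$.*

In particular, the ordinary one-sided Clopper–Pearson lower limit at error $\alpha$ exceeds $\max\{m,p\}$ with probability at most $\alpha$. Appendix B proves the theorem by an explicit coupling.

## 4 REFRESH RATE AND EVIDENCE COST

### 4.1 The fewest orderings for an unchanged certificate

For $p<q<1$, put $\kappa(q)=(q-p)/(1-p)$.

**Theorem 3 (Exact minimum refresh rate).** *Fix $N$. Suppose a design satisfies $\mathbb P_P(S_N\ge k)\le\mathbb P_p(S_N\ge k)$ for every $k$ and every null law. Then, for every $q\in(p,1)$,*

$$\mathbb E_qK_N\ge N\kappa(q),\qquad \mathbb E_pK_N\ge\frac{\mathbb E_p(S_N-Np)^+}{1-p}.$$

*The uncapped race satisfies, simultaneously for all $N$ and $q$,*

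$$\mathbb E_qK_N\le N\kappa(q)+\frac q{q-p},\qquad \mathbb E_pK_N\le1+\sqrt{\frac{8Np}{1-p}}.$$

*If $1/(1-p)$ is an integer, the uncapped fraction design also has $\mathbb E_qK_N=N\kappa(q)+O(1)$ for fixed $p,q$.*

The lower bound allows revisits and assumes less than safety. Thus protecting all sequential boundaries costs only a bounded number of orderings beyond protecting the fixed-sample tests.

At $q=p+t/\sqrt N$, with $t>0$ fixed, both bounds have order $\sqrt N$. The same is true at $q=p$. The integer condition includes all six targets in Table 2 of the source paper. Appendix C proves the theorem.

### 4.2 The least cost for an arbitrary certificate

Now charge one unit per call and $c>0$ units per opened ordering. A procedure consists of a design and an acceptance time $T$. It is $\alpha$-valid if $\mathbb P_P(T<\infty)\le\alpha$ for every null law. Define

$$\mathfrak C_\alpha(p,q,c)=\inf_{\alpha\text{-valid procedures}}\ \sup_{P:\,P([q,1])=1}\mathbb E_P[T+cK_T].$$

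The support restriction specifies where cost is measured. Validity is required without it.

**Theorem 4 (Finite-sample minimax cost).** *Let $0<p<q<1$ and $\alpha\in(0,1)$. Let $r\in(p,q)$ be the unique solution of*

$$\log(r/p)=c\,d(q,r).$$

*Then*

$$\frac{\log(1/\alpha)}{d(q,r)}\ \le\ \mathfrak C_\alpha(p,q,c)\ \le\ \frac{\log(1/\alpha)+2\log(q/p)}{d(q,r)}.$$

The ordering price therefore acts by moving the Bernoulli null from $p$ to $r$. The least favorable law mixes $Q=r$ with orderings that always fail. The matching procedure retains an ordering until its success fraction passes a randomly rounded version of $r$. Appendix D specifies it.

For $p=.8$, $q=.85$, and $c=10$, the formula gives $r\approx.822$ and a cost of about $364$ per nat of evidence. Fresh draws cost $(1+c)/d(q,p)\approx1313$ per nat. These are evaluations of the formulas, not simulations.

## 5 HETEROGENEOUS ALTERNATIVES AND DEPTH CAPS

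Safety does not imply power. An ordering with $Q<p$ can hold an uncapped race forever, even when $m>p$. Caps prevent this.

For a constant cap $n$, let $t_n(x)$ be the expected depth of an ordering with probability $x$. Write $\bar t=\mathbb E\,t_n(Q)$.

**Proposition 1 (Second-order completeness cost).** *Under the race with cap $n$, almost surely $K_N/N\to1/\bar t$ and $S_N/N\to\bar m=\mathbb E[Qt_n(Q)]/\bar t$. Moreover,*

$$0\le m-\bar m\le\frac{(n-1)\operatorname{Var}(Q)}{p\,\bar t},\qquad \bar t\ge\sqrt{\frac{np(1-p)}2}-\frac{n-1}{p}\,\mathbb E(Q-p)^+.$$

In the source paper's terms, a constant cap induces the mean-score criterion $\mathbb E[(p-Q)t_n(Q)]<0$.

To illustrate the bounds, suppose $\Delta=m-p>0$ and $\operatorname{Var}(Q)\le\Delta^2$. This allows mass below the target. For small $\varepsilon$, the cap $\lceil\varepsilon^2/\Delta^2\rceil$ gives mean depth $\Omega(\varepsilon/\Delta)$ and loses an $O(\varepsilon)$ fraction of the margin. The constants depend only on $p$.

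Adaptive caps remove the long-run loss entirely.

**Proposition 2 (A safe and lossless design).** *There is one choice of predictable caps for which $S_N/N\to m$ almost surely under every $P$, and $K_N/N\to\kappa(q)$ almost surely under every homogeneous $q\in(p,1)$.*

Under this design, Laplace's method shows that the uniform-mixture e-process has logarithmic growth rate $d(m,p)$ whenever $p<m<1$. It therefore accepts almost surely, at a time asymptotic to $\log(1/\alpha)/d(m,p)$ as $\alpha\downarrow0$, just as with fresh draws. These limits are pointwise in $P$. Appendix E proves both propositions.

## 6 DISCUSSION AND CONCLUSION

A one-sided binomial certificate can remain exact on clustered data when the clusters are ended by the right rule. Retaining an ordering while it loses makes the homogeneous law least favorable for every increasing statistic at once. The refresh rate $(q-p)/(1-p)$ is the exact price of that guarantee.

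The guarantee is one-sided. These streams do not support uncorrected upper confidence limits, and their pooled mean can be biased downward. Our optimality statements concern homogeneous alternatives and laws supported above a known level. The exact two-price cost at a general heterogeneous alternative remains open.

## A DOMINATION FOR THE RACE

### A.1 Reduction to one ordering

Fix a release rule and $\theta\in(0,1)$. The *hybrid stream* runs one ordering drawn from $P$ until its release, and then continues with independent $\mathrm{Ber}(\theta)$ bits.

**Lemma 1.** *Suppose the hybrid satisfies $\mathbb Eh\le\mathbb E_\theta h$ for every $N$ and every increasing $h$ on $\{0,1\}^N$. Then so does the design that applies the release rule to successive fresh orderings, with any predictable caps.*

*Proof.* A hybrid with cap $n<N$ has the same first $n$ bits as the uncapped hybrid, followed by independent $\mathrm{Ber}(\theta)$ bits. Averaging $h$ over those later bits gives an increasing function of the first $n$. Hence the hypothesis also holds with any cap.

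Let stream $j$ follow the design through its first $j$ orderings and use independent $\mathrm{Ber}(\theta)$ bits thereafter. Streams $j$ and $j-1$ agree until ordering $j$ is opened. If this happens within the first $N$ calls, condition on the preceding history. The cap is then fixed, and $h$ is increasing in the remaining bits. Thus $\mathbb Eh$ is no larger for stream $j$ than for stream $j-1$.

Stream $0$ is iid, and stream $N$ agrees with the design for $N$ calls. ∎

### A.2 Exchanging the competitors

For $x,y\in(0,1)$, let $\mathbb P_{x,y}$ govern an infinite $\mathrm{Ber}(x)$ sequence and independent debts from a control with parameter $y$. Let $\tau$ be the first time the lead equals one.

A *winning transcript* $\omega$ lists the bits and debts through a finite $\tau$. If it has $s$ successes and $f$ failures, its debts sum to $s-1$. Therefore

$$\mathbb P_{x,y}(\omega)=x^s(1-x)^f\,y^{s-1}(1-y)^f=\frac xy\,\mathbb P_{y,x}(\omega).\tag{3}$$

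The lead is a random walk with drift $(x-y)/(1-y)$. So $\tau<\infty$ almost surely when $x>y$. Summing (3) then gives

$$\mathbb P_{x,y}(\tau=\infty)=1-x/y\qquad(x<y).\tag{4}$$

**Lemma 2.** *For increasing $h$ on $\{0,1\}^N$, the function*

$$M(x,y)=\mathbb E_{x,y}[h\mid\tau=\infty],\qquad 0<x<y<1,$$

*satisfies $M(x,y)\le M(x',y')$ whenever $x\le x'$ and $y\le y'$ within its domain.*

*Proof.* Let $A_i$ count the successes before failure number $i+1$. Put $B_0=0$ and $B_i=D_1+\cdots+D_i$. Then

$$\{\tau=\infty\}=\{A_i\le B_i\text{ for all }i\ge0\}.$$

For $1\le j\le n$, we have $S_n\ge j$ exactly when $A_{n-j}\ge j$. Hence $h$ is a coordinatewise nondecreasing function of $(A_0,\ldots,A_{N-1})$.

Fix integers $k\ge N$ and $R\ge1$. Let $\mathcal L$ consist of pairs of nondecreasing integer vectors $(a_0,\ldots,a_k)$ and $(b_0,\ldots,b_k)$ with $b_0=0$ and $0\le a_i\le b_i\le R$. This set is closed under coordinatewise maximum and minimum, so it is a finite distributive lattice. Conditional on $\mathcal L$, the pair $(A,B)$ has law

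$$\mu(a,b)\propto x^{a_k}y^{b_k}.$$

The FKG inequality states that nondecreasing functions on a finite distributive lattice have nonnegative covariance whenever $\mu(u\vee v)\mu(u\wedge v)\ge\mu(u)\mu(v)$ for all $u,v$. Here that condition holds with equality.

Changing $(x,y)$ to $(x',y')$ reweights $\mu$ by the nondecreasing function $(x'/x)^{a_k}(y'/y)^{b_k}$. By FKG, this cannot reduce the mean of $h$. Let $R\to\infty$ and then $k\to\infty$. The conditional means converge because the limiting event has positive probability by (4). ∎

### A.3 Proof of Theorem 1

Fix an increasing $h$. Let $H(x)$ be its hybrid expectation when $Q=x$ and $\theta=p$. This is a polynomial in $x$, and $H(p)=\mathbb E_ph$.

For a winning transcript $\omega$, let $V(\omega)$ be the mean of $h$ when its bits are continued independently at probability $p$. By (3), the winning transcripts contribute

$$\sum_\omega\mathbb P_{x,p}(\omega)V(\omega)=\frac xp\sum_\omega\mathbb P_{p,x}(\omega)V(\omega)=\frac xp\,\mathbb E_{p,x}[h;\tau<\infty]$$

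to $H(x)$.

If $x<p$, the exchanged race is won almost surely. Adding the histories on which the original race is never won gives

$$H(x)=\frac xpH(p)+\Big(1-\frac xp\Big)M(x,p).$$

If $x>p$, the original race is won almost surely, and (4) gives

$$H(x)=\frac xp\Big[H(p)-\Big(1-\frac px\Big)M(p,x)\Big].$$

Both cases can be written as

$$\frac{H(x)-H(p)}{x-p}=\frac{H(p)-M(x\wedge p,\,x\vee p)}p.$$

By Lemma 2, this slope is nonincreasing on $(0,1)\setminus\{p\}$. Its limit at $p$ is $H'(p)$. Using continuity at the endpoints,

$$H(x)\le H(p)+H'(p)(x-p)\qquad(0\le x\le1).$$

For $x>p$, every hybrid bit has conditional success probability at least $p$. Coupling by common uniforms gives $H(x)\ge H(p)$, so $H'(p)\ge0$. Consequently $\mathbb EH(Q)\le H(p)$ whenever $m\le p$. Lemma 1 completes the proof. ∎

## B DOMINATION FOR THE FRACTION DESIGN

*Proof of Theorem 2.* By Lemma 1, it suffices to compare the hybrid law $\mu$ with the iid $\mathrm{Ber}(\theta)$ law $\nu$. For a finite word $w$, let $e(w)=\mu(w)-\nu(w)$ be the difference of its prefix probabilities. Then $e(w)=e(w0)+e(w1)$.

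Call $w$ *open* if none of its nonempty prefixes, including itself, has success fraction above $p$. If $w$ is not open, then $e(w1)=\theta e(w)$ and $e(w0)=(1-\theta)e(w)$.

If $w$ is open and has length $n-1$, each child has $s\le s_n:=1+\theta(n-1)$ successes. Its likelihood ratio $\mu/\nu$ is

$$L_n(s)=\mathbb E\Big[\Big(\frac Q\theta\Big)^s\Big(\frac{1-Q}{1-\theta}\Big)^{n-s}\Big].$$

With $0^0=1$, this function is convex for real $s\in[0,n]$. Since $x^\theta(1-x)^{1-\theta}$ is maximized at $\theta$, we have $L_n(s_n)\le m/\theta\le1$. Convexity now gives

$$s\le s'\le s_n,\quad L_n(s')>1\quad\Longrightarrow\quad L_n(s)\ge L_n(s').\tag{5}$$

We construct, by induction on length, a coupling of the finite measures $e^+$ and $e^-$ supported on pairs $v\preceq w$. At length zero both measures vanish.

*New pairs.* Suppose the children of a word $w$ have strictly opposite signs. Then $w$ is open, and (5) forces $e(w0)>0>e(w1)$. Put mass $\min\{e(w0),-e(w1)\}$ on the ordered pair $(w0,w1)$.

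After these masses are removed, the remaining child masses of every word $w$ have a common sign and sum to $e(w)$. When $e(w)\ne0$, normalize them to a next-bit distribution $\rho_w$.

*Old pairs.* Extend each existing pair $(v,w)$ according to $\rho_v$ and $\rho_w$, using a common uniform. Together with the new pairs, this gives the required marginals. There are two cases to check for order.

- If $w$ is open, then so is $v$. Their selected children have likelihood ratios above one for $v$ and below one for $w$. By (5), the child of $v$ has fewer successes.
- If $w$ is not open, then $\rho_w(1)=\theta$, and it suffices to show $\rho_v(1)\le\theta$. Equality holds when $v$ is not open. If $v$ is open and $e(v1)\le0$, then $\rho_v(1)=0$. Otherwise (5) gives $e(v0)>0$ and $e(v1)/e(v0)\le\theta/(1-\theta)$.

This completes the induction. At length $N$, the difference $\mathbb E_\mu h-\mathbb E_\nu h$ is a nonnegative combination of terms $h(v)-h(w)\le0$. ∎

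## C REFRESH-RATE BOUNDS

For $r\in[p,1)$, define the null law

$$P_r=(1-p/r)\delta_0+(p/r)\delta_r.$$

Fix a finite transcript that uses $K$ orderings, and retain only the event that all $K$ have probability $r$. This shows that its $P_r$-probability is at least $(p/r)^K$ times its probability under $Q\equiv r$. Hence, for any design, any stopping time $T$, and any nonnegative function $Z$ of the stopped transcript,

$$\mathbb E_{P_r}[Z;T<\infty]\ge\mathbb E_r[(p/r)^{K_T}Z;T<\infty].\tag{6}$$

*Proof of Theorem 3.* Let $\psi\ge0$ be nondecreasing. The hypothesis and (6) give

$$\mathbb E_p\psi(S_N)\ge\mathbb E_p\Big[\psi(S_N)\Big(\frac rp\Big)^{S_N-K_N}\Big(\frac{1-r}{1-p}\Big)^{N-S_N}\Big].$$

The right side is a finite sum, with equality at $r=p$. Its right derivative there is therefore nonpositive:

$$\mathbb E_p[\psi(S_N)K_N]\ge\frac{\mathbb E_p[\psi(S_N)(S_N-Np)]}{1-p}.$$

Choosing $\psi$ to be the likelihood ratio of $q$ to $p$ gives $\mathbb E_qK_N\ge N\kappa(q)$. Choosing $\psi(s)=\mathbf 1\{s>Np\}$ gives the second lower bound.

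For the uncapped race, let $W_n$ be total successes minus total debts across all orderings, with $W_0=0$. Releases occur exactly at its strict record times, so

$$K_N\le1+\max_{0\le n\le N}W_n.$$

Under $Q\equiv q$, this is a random walk with drift $\kappa(q)$. Time reversal shows that $\max_{n\le N}W_n-W_N$ has the law of $\max_{n\le N}(-W_n)$.

The process $(p/q)^{W_n}$ is a martingale, because

$$q\cdot\frac pq+(1-q)\sum_{k\ge0}(1-p)p^k\Big(\frac qp\Big)^k=1.$$

Ville's inequality gives $\mathbb P_q\{\sup_n(-W_n)\ge k\}\le(p/q)^k$. Summing over $k\ge1$ yields

$$\mathbb E_qK_N\le1+N\kappa(q)+\frac p{q-p}.$$

At $q=p$, the increments have mean zero and variance

$$p+(1-p)\mathbb ED_1^2=\frac{2p}{1-p}.\tag{7}$$

Doob's $L^2$ inequality gives the remaining upper bound.

Finally, suppose $p=1-1/k$. The walk $(S_n-pn)/(1-p)$ has integer steps $1$ and $-(k-1)$, and the fraction design releases exactly at its strict records. Its drift is $\kappa(q)>0$. Its all-time minimum has finite expectation by Hoeffding's inequality. The same time reversal gives $\mathbb E_qK_N\le N\kappa(q)+O(1)$, and Theorem 2 makes the lower bound applicable. ∎

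## D MINIMAX COST WITH PRICED ORDERINGS

The function $\log(r/p)-c\,d(q,r)$ increases strictly on $[p,q]$ and changes sign. Thus $r$ is well defined.

*Lower bound in Theorem 4.* Consider a valid procedure. We may assume $\mathbb E_qT<\infty$. Equation (6), a change of measure, Jensen's inequality, and Wald's identity give

$$\begin{aligned}\alpha&\ge\mathbb E_q\Big[\Big(\frac pr\Big)^{K_T}\Big(\frac rq\Big)^{S_T}\Big(\frac{1-r}{1-q}\Big)^{T-S_T}\Big]\\&\ge\exp\{-\log(r/p)\,\mathbb E_qK_T-d(q,r)\,\mathbb E_qT\}\\&=\exp\{-d(q,r)\,\mathbb E_q[T+cK_T]\}.\end{aligned}$$

The law $Q\equiv q$ belongs to the alternative class, which proves the bound. ∎

*Upper bound in Theorem 4.* We give the release rule, then prove validity and bound the cost.

**Release rule.** Put $a=r/(1-r)$. For each integer $f\ge0$, define

$$k_f=\lfloor af\rfloor,\qquad u_f=af-k_f,\qquad \pi_f=\frac{q(1-u_f)}{u_f+q(1-u_f)}.$$

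After each call, let $(s,f)$ be the current ordering's success and failure counts. If $s=k_f+1$, release it with probability $\pi_f$. If $s=k_f+2$, release it with certainty. Otherwise continue.

Let $\sigma$ be the release time. A retained ordering has $s\le af+1$, or equivalently $s-r(s+f)\le1-r$. Hoeffding's inequality therefore bounds $\mathbb E_x\sigma$ uniformly over $x\in[q,1]$.

Since $k_f$ is nondecreasing, the state $(k_f+2,f)$ can be reached only from $(k_f+1,f)$. Under $Q\equiv q$, the probabilities of release at these two states are in the ratio $(1-\pi_f)q:\pi_f=u_f:(1-u_f)$. Conditional on release with $f$ failures,

$$s-1\sim k_f+\mathrm{Ber}(u_f).\tag{8}$$

**Validity.** At release, record

$$E=\frac rp\Big(\frac qr\Big)^s\Big(\frac{1-q}{1-r}\Big)^f.$$

Set $E=0$ if release never occurs. Fix $x\in[0,1]$ and put $z=x/r-1$, so that $(1-x)/(1-r)=1-az$. Changing measure on released transcripts and using (8),

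$$\begin{aligned}\mathbb E_xE&=\frac xp\,\mathbb E_q\big[(1+z)^{s-1}(1-az)^f\big]\\&=\frac xp\,\mathbb E_q\big[(1+z)^{k_f}(1+u_fz)(1-az)^f\big]\ \le\ \frac xp.\end{aligned}$$

For the last step, all factors are nonnegative, and $1+y\le e^y$ bounds their product by $\exp\{(k_f+u_f-af)z\}=1$.

Thus successive orderings give iid variables $E_j\ge0$ with mean at most one under every null law. Accept at the first release $J$ for which $\prod_{j\le J}E_j\ge1/\alpha$. Ville's inequality proves validity.

**Cost.** At release $s\le af+2$. Also,

$$a\log\frac qr+\log\frac{1-q}{1-r}=-\frac{d(r,q)}{1-r}\le0.$$

It follows that $\log E\le\log(r/p)+2\log(q/r)\le2\log(q/p)$.

For $x\ge q$, Wald's identity gives

$$\begin{aligned}\mathbb E_x\log E&=\log\frac rp+\mathbb E_x\sigma\,\Big[x\log\frac qr+(1-x)\log\frac{1-q}{1-r}\Big]\\&\ge d(q,r)\,(c+\mathbb E_x\sigma).\end{aligned}$$

Average this over any $P$ supported on $[q,1]$, and stop at $J\wedge\ell$. Then

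$$d(q,r)\,\mathbb E_P\sum_{j\le J\wedge\ell}(c+\sigma_j)\le\mathbb E_P\sum_{j\le J\wedge\ell}\log E_j\le\log\frac1\alpha+2\log\frac qp.$$

Letting $\ell\to\infty$ proves the bound by monotone convergence. ∎

## E DEPTH CAPS

*Proof of Proposition 1.* Blocks are iid and have length at most $n$. Given $Q=x$, their expected length is $t_n(x)$ and their expected success count is $xt_n(x)$. The strong law gives both limits.

Put $U_i(x)=\mathbb P_{x,p}(\tau\le i)$. Monotone coupling of the lead increments shows that winning by time $i$ becomes more likely with a better ordering and less likely with a better control. Hence $U_i$ is nondecreasing, while (3) shows that

$$\frac{U_i(x)}x=\frac{\mathbb P_{p,x}(\tau\le i)}p$$

is nonincreasing and at most $1/p$. Therefore $0\le U_i(x')-U_i(x)\le(x'-x)/p$ for $x<x'$, including the endpoints by continuity.

Thus $t_n=1+\sum_{i=1}^{n-1}(1-U_i)$ is nonincreasing and $(n-1)/p$-Lipschitz. For an independent copy $Q'$ of $Q$,

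$$\bar t\,(m-\bar m)=-\tfrac12\mathbb E\big[(Q-Q')(t_n(Q)-t_n(Q'))\big]\in\Big[0,\ \frac{n-1}p\operatorname{Var}(Q)\Big].$$

The same properties give $\bar t\ge t_n(p)-\frac{n-1}p\mathbb E(Q-p)^+$.

It remains to bound $t_n(p)$. Under $\mathbb P_{p,p}$, put $\sigma=\tau\wedge n$. Optional stopping and (7) give

$$\mathbb EW_\sigma=0,\qquad \mathbb EW_\sigma^2=\frac{2p\,t_n(p)}{1-p}.$$

We have $W_\sigma=1$ on $\{\tau\le n\}$, an event of probability at least $p$. Also $\mathbb P(\tau>n)\le t_n(p)/n$. By Cauchy–Schwarz,

$$p^2\le\big(\mathbb E[-W_\sigma;\tau>n]\big)^2\le\frac{2p\,t_n(p)^2}{n(1-p)}.$$

Rearranging completes the proof. ∎

*Proof of Proposition 2.* Give ordering number $i^2$ cap two, and call it probe $i$. Let $Y_i$ indicate that its first bit fails, and let $Z_i$ indicate that its first two bits fail. Both are observed, since an initial failure never wins the race. These pairs are iid, with $\mathbb EZ_i-(\mathbb EY_i)^2=\operatorname{Var}(Q)$.

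Using the first $i$ probes, put $\widehat v_i=\overline Z_i-\overline Y_i^{\,2}$. For $i^2<j<(i+1)^2$, give ordering $j$ cap one if $\widehat v_i>i^{-1/3}$, and cap $j$ otherwise. All caps are finite and predictable. Hoeffding's inequality and Borel–Cantelli give, almost surely,

$$|\widehat v_i-\operatorname{Var}(Q)|\le i^{-1/3}\quad\text{for all large }i.$$

If $\operatorname{Var}(Q)>0$, all sufficiently late nonprobes have cap one. The first bits of the orderings are iid $\mathrm{Ber}(m)$, and only $O(\sqrt N)$ of the first $N$ calls are not first bits. Hence $S_N/N\to m$.

If $Q\equiv q$, the stream is iid, so $S_N/N\to q$. Every sufficiently late nonprobe $j$ has cap $j$. For $q\in(p,1)$, optional stopping gives $\kappa(q)\mathbb E(\tau\wedge n)\le1$, and Wald's identity then gives $\mathbb E\tau=1/\kappa(q)$.

In particular $\sum_j\mathbb P(\tau>j)<\infty$, so only finitely many nonprobes are stopped by their caps. The first $J$ orderings therefore use $J/\kappa(q)+o(J)$ calls almost surely. Inverting gives $K_N/N\to\kappa(q)$. ∎
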